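# COMMUNITY EXTRACTION OF NETWORK DATA UNDER ARBITRARY COMMUNITY STRUCTURE

Claude

*Autonomous unpublished manuscript*

Community extraction (Zhao et al., 2011) separates the structured part of a network from its background nodes. Yuan et al. (2025) found the minimax risk when the structured part is one homogeneous community. Here the structured part, called the core, is an arbitrary random graph.

We prove that $n$ background nodes act on a core of $k$ nodes essentially only through a price of $\log(n/k)$ per node. The extractable nodes form the subgraph of the core whose log-likelihood ratio exceeds its price by the most. For every graphon, a weighted version of this rule also governs the exponent of a vanishing risk and the probability of exact extraction. The general bounds are non-asymptotic and have absolute constants.

In Section 1, we give the model and an algorithm. In Section 2, we state the main results, Theorems 1-4. In Section 3, we evaluate them for sparse graphons and for any number of communities. Section 4 compares our conditions with those of earlier studies, Section 5 contains further discussion, and Section 6 contains the proofs. We write $[t]=\{1,\dots,t\}$, and $C$ denotes a constant whose value can change between lines.

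## 1. Model and algorithm

### 1.1 Networks with an arbitrary core

A *core* is a random finite graph $H$ whose number of nodes $|H|$ has mean $k>0$ and satisfies
$$\mathbb E\big[|H|(|H|-1)\cdots(|H|-t+1)\big]\le k^t\quad\text{for all }t\ge1.$$
This holds when $|H|$ is constant, binomial or Poisson. Nothing is assumed about the edges of $H$.

Fix $q\in(0,1)$ and $n>0$. Add $\mathrm{Poisson}(n)$ background nodes, and join each pair containing a background node independently with probability $q$. Then number all nodes in a uniformly random order. We observe the resulting graph $G$ and estimate the set $S$ of core nodes. Let $G_U$ be the subgraph induced on $U$, so that $H=G_S$. Put $\gamma=\log(n/k)$ and
$$\mathcal R(\gamma)=\inf_{\hat S}\mathbb E|\hat S\triangle S|,\qquad \mathcal E(\gamma)=\inf_{\hat S}\mathbb P(\hat S\ne S).$$
An estimator may renumber the nodes at random, so these are also the minimax risks over all numberings.

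A *graphon core* has $\mathrm{Poisson}(k)$ nodes with independent uniform positions $x_i\in[0,1]$. Given the positions, pairs are joined independently with probabilities $W(x_i,x_j)$, where $W:[0,1]^2\to[0,1]$ is any symmetric measurable function. Examples are block models with any number of communities, degree-corrected and mixed-membership models, and geometric graphs of any dimension.

### 1.2 Quantities determined by the core

For a graph $h$ on $[t]$, let $Q(h)$ be its probability in the Erdős–Rényi model with edge probability $q$. Let $c(h)$ be the expected number of ordered $t$-tuples of distinct core nodes that induce $h$. Define
$$L(h)=\frac{c(h)}{k^tQ(h)},\qquad \Lambda_\gamma(h)=e^{-\gamma t}L(h)=\frac{c(h)}{n^tQ(h)},\qquad L(\emptyset)=1.$$
Thus $\Lambda_\gamma(h)$ is the ratio of the expected numbers of copies of $h$ in the core and in the background. For a graphon core, $L$ is the likelihood ratio of $t$ core nodes against $t$ background nodes, and it does not depend on $k$.

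Let $T_\gamma$ be a largest maximizer of $\Lambda_\gamma(G_T)$ over $T\subset S$. Let $\nu_\gamma$ be the probability distribution on subsets of $S$ with $\nu_\gamma(T)\propto\Lambda_\gamma(G_T)$. Set
$$\psi(\gamma)=\mathbb E|S\setminus T_\gamma|,\qquad \Psi(k,\gamma)=\mathbb E\sum_{T\subset S}\nu_\gamma(T)|S\setminus T|,\qquad \varepsilon(k,\gamma)=\mathbb E\{1-\nu_\gamma(S)\}.$$
These quantities involve no background nodes. The function $\psi$ is nondecreasing. When we vary $k$ in $\Psi$ or $\varepsilon$, the graphon is held fixed.

### 1.3 The algorithm and the selection of $K$

A *code* is an isomorphism-invariant function $f\ge0$ on graphs, with $f(\emptyset)=1$ and $\sum_hQ(h)f(h)\le1$ for each $t$, where $h$ ranges over graphs on $[t]$. Its regret is
$$\mathrm{reg}(f)=\mathbb E\max_{T\subset S}\log\frac{L(G_T)}{f(G_T)}.$$
The function $L$ is a code with zero regret.

**Algorithm 1.** (Penalized scan)

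**Input:** The graph $G$, a code $f$ and a penalty $\Gamma$.

**Output:** An estimator $\hat S$ of $S$.

1. *(Scoring)* For each set $U$ of nodes, compute $\sigma(U)=\log f(G_U)-\Gamma|U|$.
2. *(Extraction)* Return a maximizer $\hat S$ of $\sigma$.

When the law of the core, including the number $K-1$ of communities, is unknown, we use
$$f_0(h)=\frac1{Q(h)}\sum_{m\ge1}\frac{1}{2^{m}m^{t}}\sum_{z\in[m]^t}\prod_{a\le b}\frac{e_{ab}!\,(N_{ab}-e_{ab})!}{(N_{ab}+1)!}.$$
Here $N_{ab}$ and $e_{ab}$ count the pairs and the edges of $h$ between classes $a$ and $b$ of $z$. Since $Qf_0$ is a mixture of block models with uniform priors on the edge probabilities, $f_0$ is a code.

## 2. Minimax risk of community extraction

### 2.1 Arbitrary cores

**Theorem 1.** *For every core, every $\gamma\in\mathbb R$ and every $s>0$,*
$$\psi(\gamma-s)-\frac{5k}{s}\le\mathcal R(\gamma)\le\psi(\gamma+s)+\frac{4k}{s}.$$

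Hence $\psi$ gives the risk to within $\delta k$, after changing $n$ by a factor that depends only on $\delta$. Some slack is needed: if $W\equiv q$, then $\mathcal R=\min(k,n)$, whereas $\psi$ jumps from $0$ to $k$ at $\gamma=0$.

**Theorem 2.** *For every core and every code $f$, the output of Algorithm 1 with $\Gamma=\gamma+s$, $s>0$, satisfies:*

(1) $\mathbb E|\hat S\triangle S|\le\psi(\gamma+2s)+\{2k+\mathrm{reg}(f)\}/s$;

(2) *if $s\ge4$, then for an absolute constant $C$,*
$$\mathbb E|\hat S\triangle T_\Gamma|\le3\{\psi(\gamma+2s)-\psi(\gamma-s)\}+C\{k+\mathrm{reg}(f)\}/\sqrt s.$$

Part (2) identifies which nodes are extracted. Wherever $\psi$ varies slowly, they are essentially the nodes of $T_\Gamma$.

### 2.2 Graphon cores

Theorem 1 cannot resolve an exponentially small risk. The next two results can. Let $\ell(x)=x\log(ek/x)$, which is increasing on $[0,k]$.

**Theorem 3.** *For every graphon core, every $\gamma\in\mathbb R$ and every $\eta\in(0,1/2]$, with $s=\eta\max(\gamma,0)+4\log(1/\eta)$,*
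$$\Psi(k,\gamma-1)\le2\,\ell\big(\mathcal R(\gamma)\big),\qquad \mathcal R(\gamma)\le\frac{16}{\eta}\,\ell\Big(\Psi\big((1-\eta)k,\gamma+s\big)\Big).$$

Since $\ell(ke^{-a})=(1+a)ke^{-a}$, the quantities $\mathcal R/k$ and $\Psi/k$ have the same exponent, up to the displayed perturbations of $k$ and $\gamma$.

**Theorem 4.** *For every graphon core, every $\gamma\in\mathbb R$ and every $\eta\in(0,1/2]$,*
$$\tfrac12\,\varepsilon(k,\gamma)\le\mathcal E(\gamma)\le8\,\varepsilon\big((1-\eta)k,\ \gamma+2\log(1/\eta)\big).$$

Thus exact extraction is governed by whether the sum
$$\sum_{\emptyset\ne B\subset S}\Big(\frac nk\Big)^{|B|}\frac{L(G_{S\setminus B})}{L(H)}$$
is small. No logarithmic factor is lost, either in $n$ or in the error probability.

The area under the extraction curve is a Kullback–Leibler divergence. This yields a general all-or-nothing criterion.

**Corollary 1.** *For a graphon core, let $\gamma^*=k^{-1}\mathbb E\log L(H)$. Then*
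$$\gamma^*\le\int_0^\infty\{1-\psi(\gamma)/k\}\,d\gamma\le\gamma^*+\log2.$$
*Along any sequence of graphon cores with $\gamma^*\to\infty$, we have $\mathcal R((1-\delta)\gamma^*)=o(k)$ for all $\delta\in(0,1)$ if and only if*
$$\mathbb E\max_{T\subset S}\{\log L(G_T)-\gamma^*|T|\}=o(k\gamma^*).$$
*In that case $\mathcal R((1+\delta)\gamma^*)=k-o(k)$ for all $\delta>0$.*

## 3. Explicit results in the case of general $K$

In this section $W=qw$, where $w\ge0$ is a fixed bounded kernel, and
$$q\to0,\qquad d=kq\to\infty,\qquad \gamma/d\to\theta\in[0,\infty).\tag{3.1}$$
Let $\kappa(x)=x\log x-x+1$. For measurable $A\subset[0,1]$ of measure $|A|$, put
$$J_\theta(A)=\frac12\int_{A\times A}\kappa(w)-\theta|A|,\qquad J(\theta)=\sup_AJ_\theta(A).$$
The function $J$ is convex. If the core has $K-1$ communities with proportions $\pi_a>0$ and kernel values $w_{ab}$, also put
$$g_a(t)=\sum_b\pi_b\{t+(1-t)w_{ab}-w_{ab}^{1-t}\},\qquad I^*=\min_a\max_{0\le t\le1}\{g_a(t)-t\theta\}.$$
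Here $0^{1-t}$ is read as $0$ for every $t$.

**Theorem 5.** *Assume (3.1).*

(1) *If $\theta>0$ and $J$ is differentiable at $\theta$, then $\mathcal R(\gamma)/k\to1+J'(\theta)$. Algorithm 1 with $f=f_0$ and $\Gamma=(1+\delta)\gamma$, which does not use $w$, satisfies*
$$\lim_{\delta\downarrow0}\limsup\mathbb E|\hat S\triangle S|/k=1+J'(\theta).$$

(2) *Suppose the core has $K-1$ communities, and $J_\theta([0,1])>J_\theta(A)$ for every union $A$ of fewer than $K-1$ of them, including the empty union. Then*
$$\mathcal R(\gamma)=k\exp\{-(I^*+o(1))d\}.$$

As an example, take the matrix in Section S.5.1 of the supplement to Yuan et al. (2025). Two equal communities have edge probability $2q$ within and $0$ between them, so all nodes have the same expected degree. Here $J(\theta)=\max(\frac12\log2-\theta,0)$ and $g_a(t)=1-2^{-t}$. Therefore
$$\mathcal R(\gamma)=\begin{cases}k\exp\{-(\frac12-\theta+o(1))kq\},&\theta<\frac12\log2,\\ k-o(k),&\theta>\frac12\log2.\end{cases}$$
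The exponent stays bounded away from zero up to the point where extraction fails completely.

## 4. Comparison of conditions imposed

(1) The theory of Yuan et al. (2025) treats $K=2$. In their notation, it assumes $-\beta^2nI_{t^*}/\log\beta\to\infty$ and gives the exponent $\beta nI_{t^*}$. Theorems 1-4 restrict neither the community structure nor the signal strength. For $K=2$ and $\theta=0$, the exponent $dI^*$ is asymptotic to $kI_{t^*}$, in agreement with theirs. Their results concern fixed group sizes and include polynomial-time algorithms, so they are not corollaries of ours.

(2) Hajek et al. (2017) found the sharp weak and exact recovery thresholds for one homogeneous community, under a regularity condition on the likelihood ratio. The threshold and exponent in Theorem 5 for $K=2$ correspond to theirs. For groups of comparable sizes, divergences of the form $\max_t g_a(t)$ appear in Abbe and Sandon (2015) and Yun and Proutiere (2016). Theorem 5 adds arbitrary kernels, and several communities in a much larger background.

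(3) The closest general results are those of Mossel et al. (2023) and Lee et al. (2025), inspired by the expectation thresholds of Kahn and Kalai (2007). For a fixed graph with $v$ nodes and $\gg v\log v$ edges, added to Erdős–Rényi noise, they respectively characterize all-or-nothing transitions and determine the limiting error of edge recovery. Lee et al. also treat monotone properties, up to a constant factor in the edge probability. Huleihel (2026) also studies recovery of a fixed planted graph. Our core may be random, non-monotone and of any density, and Theorems 3 and 4 reach vanishing risks. Our loss counts nodes, so the edge-recovery theorems do not follow from ours.

(4) Miao and Li (2023) proved consistency of a spectral method for general cores. Bok et al. (2026) studied detection of a high-dimensional geometric core. To our knowledge, matching bounds on the extraction risk for all cores, or all graphons, were not previously available.

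## 5. Additional discussions

### 5.1 Challenges and sources of the ideas

(1) An arbitrary core has no signal-to-noise parameter. We use the number of background nodes instead, and obtain an exact derivative formula for the posterior entropy (Lemma 3). It is an analogue of the I-MMSE relation (Guo et al., 2005) and of the area theorem of coding theory (Méasson et al., 2008). To pass from entropy to risk we add artificial background nodes, a device related to the artificial null variables of Weinstein et al. (2017).

(2) For small risks we compare $S$ with a posterior draw $S'$, as in Mossel et al. (2022). The set $S\cap S'$ is selected using the data, and a union bound over it would lose the exponent. Lemma 6 avoids this by deleting each node with probability $\eta$, which reduces the cost of selection to $\log(1/\eta)$ per node of $S\setminus S'$.

(3) To handle an unknown core, we use the regret of a code, in the manner of Barron and Cover (1991).

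### 5.2 Limitations

The results are statistical. Algorithm 1 takes exponential time, and a general efficient version would solve the planted clique problem. The algorithm uses $q$ and an approximate value of $\gamma$. For a particular high-dimensional core, evaluating $\psi$ or $\Psi$ remains a separate calculation, although one that involves only the core.

## 6. The Main Proof

We first state the lemmas and defer their proofs to Section 6.6. Let $\mu(\gamma)=\log\Lambda_\gamma(G_{T_\gamma})$ and $M(\gamma)=\mathbb E\mu(\gamma)$. By the definition of a maximum,
$$\mu(\gamma')\ge\mu(\gamma)-(\gamma'-\gamma)|T_\gamma|\quad\text{for all }\gamma,\gamma'.\tag{6.1}$$
Let $\Pi(U)=\mathbb P(S=U\mid G)$ and $p_v=\mathbb P(v\in S\mid G)$, and put
$$\mathrm{Ent}(\gamma)=-\mathbb E\log\Pi(S),\quad r(\gamma)=\mathbb E\sum_vp_v(1-p_v),\quad \alpha(\gamma)=\mathbb E\sum_v(1-p_v)\log\frac1{1-p_v}.$$
Since $\mathcal R=\mathbb E\sum_v\min(p_v,1-p_v)$, we have $r\le\mathcal R\le\min(2r,k)$.

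Let $\mathbb Q$ be the law of $G$ when the core is empty. For a graph $h$ on $[t]$, let $\omega(h)=t!\,\mathbb P(H=h)/Q(h)$, with $H$ numbered uniformly at random.

**Lemma 1.** *We have $\mathbb P(G=g,S=U)=\mathbb Q(g)\,\omega(g_U)n^{-|U|}$. For a graphon core, this equals $\mathbb Q(g)e^{-k}\Lambda_\gamma(g_U)$.*

**Lemma 2.** *For some $c_0$ not depending on $\gamma$, $\ -k\le\mathrm{Ent}(\gamma)-k\gamma-c_0-M(\gamma)\le k\log2$.*

**Lemma 3.** *$\mathrm{Ent}'(\gamma)=\alpha(\gamma)\le\ell(r(\gamma))$.*

**Lemma 4.** *The functions $\mathcal R$ and $\alpha$ are nondecreasing, and $\alpha(\gamma)\le\mathcal R(\gamma+b)+ke^{-b}$ for $b>0$.*

The remaining lemmas concern graphon cores. Let
$$\phi_\gamma(h)=\log\sum_{T}\frac{\Lambda_\gamma(h_T)}{\Lambda_\gamma(h)},\qquad F(k,\gamma)=\mathbb E\phi_\gamma(H),$$
where $T$ ranges over sets of nodes of $h$, and $\phi_\gamma(h)=\infty$ if $L(h)=0$. Then $\nu_\gamma(S)=e^{-\phi_\gamma(H)}$, and $F$ is convex in $\gamma$ with derivative $\Psi$.

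**Lemma 5.** *Write $F=F(k,\gamma)$ and $\Psi=\Psi(k,\gamma)$. Then*
$$0\le\mathrm{Ent}(\gamma)-F\le\ell(r(\gamma)),\qquad F\le k\log(1+e^\gamma),\qquad F\le\Psi\log(ek/\Psi)+\gamma\Psi.$$

**Lemma 6.** *Let $\eta\in(0,1)$ and $s>0$. Given $G$, draw $S'$ from $\Pi$, independently of $S$. Let $V$ contain each node independently with probability $1-\eta$. Put*
$$B=(S'\setminus S)\cap V,\qquad \Phi=\phi_{\gamma+s}(G_{S'\cap V}),\qquad \xi=\eta^{|S\setminus S'|}e^{s|B|-\Phi}.$$
*Then $\mathbb E\xi\le1$ and $\mathbb E[\xi\,\mathbb I\{B\ne\emptyset\}]\le\varepsilon((1-\eta)k,\gamma+s)$.*

**Lemma 7.** *Under (3.1), $\mathrm{reg}(f_0)=o(kd)$ and $M(\gamma)=kd\{J(\theta)+o(1)\}$.*

### 6.1 Proof of Theorem 1

The upper bound is Theorem 2(1), proved independently below, with $f=L$ and $s/2$ in place of $s$.

For the lower bound, let $b=s/2$. By Lemmas 3 and 4, $\mathrm{Ent}$ is convex. Lemma 2 and (6.1) then give
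$$\alpha(\gamma-b)\ge\frac{\mathrm{Ent}(\gamma-b)-\mathrm{Ent}(\gamma-2b)}b\ge\psi(\gamma-s)-\frac{(1+\log2)k}b.$$
By Lemma 4, $\mathcal R(\gamma)\ge\alpha(\gamma-b)-ke^{-b}$. Finally, $e^{-b}\le1/(eb)$ and $2(1+\log2+1/e)<5$. □

### 6.2 Proof of Theorem 2

Define the nonnegative variables
$$X=\max_U\log\frac{f(G_U)e^{-\gamma|U\setminus S|}}{L(G_{U\cap S})},\qquad \Xi=\max_{T\subset S}\log\frac{L(G_T)}{f(G_T)}.$$
Bound $e^X$ by the sum over $U$, and group the sets by $t=|U\cap S|$ and $j=|U\setminus S|$. A graph $h$ on $[t]$ has $k^tQ(h)L(h)$ ordered copies in the core on average. The expected number of $j$-sets of background nodes is $n^j/j!$. Hence
$$\mathbb Ee^X\le\sum_{t,j}\frac{k^t}{t!}\frac{(ne^{-\gamma})^j}{j!}\sum_{h\text{ on }[t+j]}Q(h)f(h)\le e^{2k}.$$
It follows that $\mathbb E(X+\Xi)\le2k+\mathrm{reg}(f)$. By the definitions of $X$ and $\Xi$,
$$\sigma(U)\le X+\log\Lambda_\Gamma(G_{U\cap S})-s|U\setminus S|,\qquad \sigma(T_\Gamma)\ge\mu(\Gamma)-\Xi.\tag{6.2}$$

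(1) For $T\subset S$, (6.1) gives
$$\log\Lambda_\Gamma(G_T)\le\mu(\Gamma+s)+s|T|\le\mu(\Gamma)-s|T_{\Gamma+s}|+s|T|.$$
Apply this to $T=\hat S\cap S$, and use (6.2) and $\sigma(\hat S)\ge\sigma(T_\Gamma)$. We obtain
$$|T_{\Gamma+s}|-|\hat S\cap S|+|\hat S\setminus S|\le(X+\Xi)/s.$$
Adding $|S\setminus T_{\Gamma+s}|$ and taking expectations proves (1).

(2) Put $\Delta=\psi(\gamma+2s)-\psi(\gamma-s)$ and $\zeta=\{k+\mathrm{reg}(f)\}/\sqrt s$. Let $U$ maximize $\sigma(U)+\sqrt s\,|U\setminus\hat S|$. Comparing $U$ with $T_\Gamma$ through (6.2) gives
$$s|U\setminus S|+\sqrt s\,|T_\Gamma\setminus\hat S|\le X+\Xi+\sqrt s\,|U\setminus\hat S|.\tag{6.3}$$
Since $|U\setminus\hat S|\le|S|+|U\setminus S|$ and $\sqrt s\le s/2$, it follows that $\mathbb E|U\setminus S|\le C\zeta$. The set $\hat S\cup U$ is itself an estimator, so
$$\mathcal R(\gamma)\le\mathbb E|\hat S\triangle S|-\mathbb E|U\setminus\hat S|+2\mathbb E|U\setminus S|.$$
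Part (1) and Theorem 1 now give $\mathbb E|U\setminus\hat S|\le\Delta+C\zeta$. By (6.3), also $\mathbb E|T_\Gamma\setminus\hat S|\le\Delta+C\zeta$.

Next, $|\hat S|=|S|-|\hat S\triangle S|+2|\hat S\setminus S|$, and $s|\hat S\setminus S|\le X+\Xi$ by (6.2). So Theorem 1 gives $\mathbb E|\hat S|-\mathbb E|T_\Gamma|\le\Delta+C\zeta$. The identity $|\hat S\triangle T_\Gamma|=2|T_\Gamma\setminus\hat S|+|\hat S|-|T_\Gamma|$ completes the proof. □

### 6.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By convexity and Lemmas 3-5,
$$\Psi(k,\gamma-1)\le F(k,\gamma)-F(k,\gamma-1)\le\alpha(\gamma)+\ell(r(\gamma-1))\le2\ell(\mathcal R(\gamma)).$$

For the second bound, let $k'=(1-\eta)k$ and $\widetilde\Psi=\Psi(k',\gamma+s)$, and use Lemma 6. We have $\mathbb E|S\setminus S'|=r$ and $\mathbb E|B|=(1-\eta)r$. Since $(G,S')$ has the law of $(G,S)$, the graph $G_{S'\cap V}$ is a graphon core of mean size $k'$. Jensen's inequality gives $\mathbb E\log\xi\le0$, that is,
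$$r\{(1-\eta)s-\log(1/\eta)\}\le F(k',\gamma+s).$$
The left side is at least $rs/4$. By Lemma 5, the right side is at most $\ell(\widetilde\Psi)+(\gamma+s)\widetilde\Psi$. Since $\gamma/s\le1/\eta$ and $\widetilde\Psi\le\ell(\widetilde\Psi)$,
$$\mathcal R(\gamma)\le2r\le8\Big(\frac1s+\frac1\eta+1\Big)\ell(\widetilde\Psi)\le\frac{16}\eta\ell(\widetilde\Psi).\qquad\square$$

*Proof of Theorem 4.* We have $\mathcal E=1-\mathbb E\max_U\Pi(U)$ and $\mathbb P(S\ne S')=1-\mathbb E\sum_U\Pi(U)^2$. Therefore
$$\mathcal E\le\mathbb P(S\ne S')\le2\mathcal E.$$
Lemma 1 gives $\Pi(S)\le\nu_\gamma(S)$. So $\mathbb P(S\ne S')\ge\varepsilon(k,\gamma)$, which proves the lower bound.

For the upper bound, take $s=2\log(1/\eta)$ in Lemma 6, and consider
$$\Omega=\{S\ne S',\ \ |S'\setminus S|\ge|S\setminus S'|,\ \ |B|\ge|S'\setminus S|/2\}.$$
The pair $(S,S')$ is exchangeable, and a $\mathrm{Bin}(j,1-\eta)$ variable is at least $j/2$ with probability at least $1/2$. Hence $\mathbb P(\Omega)\ge\mathbb P(S\ne S')/4$. On $\Omega$ we have $B\ne\emptyset$ and $\xi\ge e^{-\Phi}$. Thus
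$$\mathbb P(\Omega)\le\mathbb E[\xi\,\mathbb I\{B\ne\emptyset\}]+\mathbb E(1-e^{-\Phi})\le2\varepsilon((1-\eta)k,\gamma+s).\qquad\square$$

### 6.4 Proof of Corollary 1

The function $\mu$ is piecewise linear with slope $-|T_\gamma|$, and it vanishes for large $\gamma$. Hence $M(\gamma)=\int_\gamma^\infty(k-\psi)$. By Lemma 5, $0\le M(0)-k\gamma^*\le F(k,0)\le k\log2$. This proves the first claim, and it shows that
$$\int_0^{\gamma^*}\psi=M(\gamma^*)+O(k),\qquad\int_{\gamma^*}^\infty(k-\psi)=M(\gamma^*).$$
The function $\psi$ is nondecreasing with values in $[0,k]$. So $M(\gamma^*)=o(k\gamma^*)$ holds if and only if $\psi((1-\delta)\gamma^*)=o(k)$ for all $\delta\in(0,1)$, and it implies $\psi((1+\delta)\gamma^*)=k-o(k)$. Theorem 1 with $s=\delta\gamma^*/2$ transfers these statements to $\mathcal R$. □

### 6.5 Proof of Theorem 5

(1) By (6.1), $\psi-k$ is a subgradient of the convex function $M$. By Lemma 7, whenever $\gamma'/d\to\theta'>0$, all limit points of $\psi(\gamma')/k-1$ therefore lie between the one-sided derivatives of $J$ at $\theta'$. Apply Theorem 1 with $s=\sqrt d$ and Theorem 2(1) with $s=\delta\gamma$. The limit $\delta\downarrow0$ follows from the right-continuity of the right derivative of $J$.

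(2) We use the Mecke formula (Last and Penrose, 2017) in the following form. The expectation of a sum over the nodes of one type equals the mean number of such nodes, times the expected summand for one additional node $v$ of that type.

*Lower bound.* Every estimator gives a test of whether the additional node $v$ is in community $a$ or in the background. Its risk is at least the sum of the two error probabilities, weighted by $k\pi_a$ and $n$. Reveal the types of all other nodes, and let $\lambda$ be the resulting log-likelihood ratio. With $\mathbb E_a$ denoting expectation when $v$ is in community $a$,
$$\mathcal R(\gamma)\ge k\pi_a\,\mathbb E_a\min(1,e^{\gamma-\lambda}).$$
Since the community sizes are independent Poisson variables, for every real $t$,
$$\log\mathbb E_ae^{-t\lambda}=k\sum_b\pi_b\{qw_{ab}^{1-t}+(1-qw_{ab})^{1-t}(1-q)^t-1\}=-d\{g_a(t)+o(1)\}.$$
The function $g_a$ is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem, $\lambda/d$ satisfies a large deviation principle with speed $d$ and good rate function $I(x)=\sup_t\{g_a(t)-tx\}$. Varadhan's lemma (see Dembo and Zeitouni, 1998, for both results) and convex duality give
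$$-\frac1d\log\mathbb E_a\min(1,e^{\gamma-\lambda})\to\inf_x\{I(x)+(x-\theta)_+\}=\max_{0\le t\le1}\{g_a(t)-t\theta\}.$$
Choosing the minimizing $a$ proves the lower bound.

*Upper bound.* We make two reductions. First, resample each pair from $\mathrm{Bern}(q)$ independently with probability $\tau$. This replaces $w$ by $(1-\tau)w+\tau$ and cannot decrease the risk. The strict inequalities in the hypothesis persist for small $\tau$, and $g_a(t)$ is continuous in $w$ for $t<1$. Letting $\tau\downarrow0$ at the end, we may assume that all $w_{ab}>0$.

Second, Theorem 3 with $\eta=1/d$ changes $k$ by a factor $1+o(1)$ and $\gamma$ by $o(d)$. So it suffices to show that $\Psi(k,\gamma)\le ke^{-(I^*-o(1))d}$ under (3.1).

For $T\subset S$ and $z\in[K-1]^T$, let $\lambda_z(T)$ be the log-likelihood ratio of $G_T$ computed with labels $z$. Let $\tilde\nu$ be the distribution on pairs $(T,z)$ proportional to the weights
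$$e^{-\gamma|T|+\lambda_z(T)}\prod_{i\in T}\pi_{z_i}.$$
Let $\lambda_{b,z}(v,T)$ be the log-likelihood ratio of the pairs between $T$ and an additional core node $v$, computed with label $b$ for $v$. The Mecke formula gives
$$\Psi(k,\gamma)=k\,\mathbb E\Big[\Big\{1+e^{-\gamma}\sum_{T,z}\tilde\nu(T,z)\sum_b\pi_be^{\lambda_{b,z}(v,T)}\Big\}^{-1}\Big].\tag{6.4}$$

Let $kO_{ab}$ count the nodes of $T$ with true label $a$ and $z$-label $b$, and define
$$\mathcal J(O)=\frac12\sum_{a,b,a',b'}O_{ab}O_{a'b'}(w_{aa'}\log w_{bb'}-w_{bb'}+1)-\theta\sum_{a,b}O_{ab}.$$
Fix a small $\delta>0$. With probability at least $1-e^{-ck}$, for some $c>0$, the following both hold:

- all community sizes are within $\delta k$ of $\pi_ak$;
- every log-weight is within $\delta kd$ of $kd\,\mathcal J(O)$.

The first follows from Poisson concentration. For the second, condition on the true labels. Then $\lambda_z(T)$ is a sum of independent bounded variables with total variance $O(kd)$, and the log-weight has mean $kd\,\mathcal J(O)+o(kd)$. Bernstein's inequality bounds each failure probability by $e^{-c'kd}$, and there are at most $K^{2k}$ pairs.

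We next maximize $\mathcal J$ over $O\ge0$ with row sums $y_a\le\pi_a$. We have $x\log x'-x'+1\le\kappa(x)$, with equality only if $x'=x$. Hence
$$\mathcal J(O)\le\frac12\sum_{a,a'}y_ay_{a'}\kappa(w_{aa'})-\theta\sum_ay_a.$$
The right side is convex in each $y_a$, so by the hypothesis its unique maximizer is $y=\pi$. Thus the maximizers $O^*$ of $\mathcal J$ are the matrices with row sums $\pi$ for which $w_{aa'}=w_{bb'}$ whenever $O^*_{ab}O^*_{a'b'}>0$.

Fix $\delta'>0$, and call $(T,z)$ *good* if its $O$ is within $\delta'$ of some maximizer $O^*$. Take $\delta$ small enough in terms of $\delta'$. By compactness, on the event above, every other pair has weight at most $e^{-c''kd}$ times that of $S$ with its true labels. So the good pairs have $\tilde\nu$-mass at least $1/2$ for large $d$.

Suppose $v$ has true label $a$. For each good pair, choose $b$ with $O^*_{ab}>0$. Conditionally on $H$ and the true labels, for $t\in[0,1]$,
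$$\begin{aligned}\log\mathbb Ee^{-t\lambda_{b,z}(v,T)}&=d\sum_{a',b'}O_{a'b'}\{w_{aa'}w_{bb'}^{-t}-w_{aa'}+tw_{bb'}-t\}+o(d)\\&\le-d\{g_a(t)-C\delta'-o(1)\}.\end{aligned}$$
In (6.4), keep only the good pairs and their chosen $b$. Use $(1+x)^{-1}\le x^{-t}$ and the convexity of $x^{-t}$, with $t$ optimal for $a$. This gives
$$\Psi(k,\gamma)\le k\big\{e^{-ck}+Ce^{-(I^*-C\delta'-o(1))d}\big\}.$$
Since $k/d\to\infty$ and $\delta'$ is arbitrary, the result follows. □

### 6.6 Proofs of the lemmas

*Proof of Lemma 1.* If $g$ has $N$ nodes and $|U|=t$, the probability in question is
$$\mathbb P(H=g_U)\,\frac{e^{-n}n^{N-t}}{(N-t)!}\binom Nt^{-1}\frac{Q(g)}{Q(g_U)}.$$
Divide by $\mathbb Q(g)=e^{-n}n^NQ(g)/N!$. For a graphon core, $\omega(h)=e^{-k}k^tL(h)$. □

*Proof of Lemma 2.* Let $Z(G)=\sum_U\omega(G_U)n^{-|U|}$, which is the density of $G$ with respect to $\mathbb Q$. By Lemma 1,
$$\mathrm{Ent}(\gamma)=\mathbb E\log Z+k\gamma+c_0,\qquad c_0=k\log k-\mathbb E\log\omega(H).$$
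These expectations are finite, because $0<q<1$ and $|H|$ has all moments.

Extend a graph $h$ on $[t]$ by $j$ background nodes, obtaining $h^{+j}$. Then
$$\mathbb E\,\omega(h^{+j})=(t+j)!\,\mathbb P(|H|=t+j,\ H_{[t]}=h)/Q(h),$$
so $\sum_j\mathbb E\,\omega(h^{+j})/j!=c(h)/Q(h)$. Therefore
$$\mathbb E(Z\mid H)=\sum_{T\subset S}\Lambda_\gamma(G_T)\le2^{|S|}e^{\mu(\gamma)},$$
and Jensen's inequality gives $\mathbb E\log Z\le M+k\log2$.

Conversely, $Y=\sum_U\Lambda_\gamma(G_U)$ is at least $e^{\mu(\gamma)}$, and
$$\mathbb E(Y/Z)\le\mathbb E_{\mathbb Q}Y=\sum_t\frac1{t!}\sum_{h\text{ on }[t]}c(h)\le e^k.$$
Jensen's inequality gives $\mathbb E\log Z\ge M-k$. □

*Proof of Lemma 3.* With exactly $j$ background nodes, let
$$u_j(y)=\mathbb E\log\sum_U\frac{\omega(G_U)}{\omega(H)}e^{y(|S|-|U|)},\qquad \Theta(x,y)=\sum_j\frac{e^{-x}x^j}{j!}u_j(y).$$
Then $u_j\ge0$ and $|u_j'|\le k+j$. Also $\Theta(n,\log n)=\mathrm{Ent}(\gamma)\le(k+n)\log2$ for every $n$. Hence the series converges everywhere, and $\Theta$ is continuously differentiable term by term.

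At $(n,\log n)$, we have $\partial_y\Theta=\mathbb E|S|-\mathbb E\sum_U\Pi(U)|U|=0$. Consequently
$$\mathrm{Ent}'(\gamma)=n\,\partial_x\Theta=\sum_{j\ge1}\frac{e^{-n}n^j}{j!}\,j\,(u_j-u_{j-1})=\mathbb E\sum_{v\notin S}\log\frac{Z(G)}{Z(G-v)}.$$
Since $Z(G-v)/Z(G)=1-p_v$, this equals $\alpha(\gamma)$.

For $x\in(0,1]$, the inequality $x\log(1/x)\le1-x$ implies $x\log(1/x)\le(1-x)\,x\log(e/x)$. Take $x=1-p_v$, and apply Jensen's inequality to the concave function $x\log(e/x)$ with weights $p_v/k$. This gives $\alpha\le\ell(r)$. □

*Proof of Lemma 4.* Add $\mathrm{Poisson}(n(e^b-1))$ further background nodes to $G$ and renumber. The resulting graph $G^+$ follows the model at $\gamma+b$. Given $G^+$ and its core set, each background node is an original one with probability $e^{-b}$. Restricting an estimator for $G^+$ to the original nodes shows that $\mathcal R(\gamma)\le\mathcal R(\gamma+b)$.

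Let $\chi(y)=-\log(1-y)-y\ge0$. On $[0,1]$, the function $p(1-y)+(1-p)\chi(y)$ has its minimum $-(1-p)\log(1-p)$ at $y=p$. Thus $\alpha(\gamma)$ is the least value of
$$\mathbb E\Big\{\sum_{v\in S}(1-y_v)+\sum_{v\notin S}\chi(y_v)\Big\}$$
over randomized predictions $y_v$ based on $G$. For any predictions based on $G^+$, it follows that
$$\alpha(\gamma)\le\mathbb E\Big\{\sum_{v\in S}(1-y_v)+e^{-b}\sum_{v\notin S}\chi(y_v)\Big\},$$
where the sums now run over $G^+$. Taking the posterior probabilities in $G^+$ gives $\alpha(\gamma)\le\alpha(\gamma+b)$. Taking $y_v=(1-e^{-b})\mathbb I\{v\in\hat S\}$, with $\hat S$ optimal for $G^+$, gives the last claim, because $\chi(1-e^{-b})\le b\le e^b$. □

*Proof of Lemma 5.* For $z\in[0,1]$, let $Y_z=\sum_U\Lambda_\gamma(G_U)z^{|U\setminus S|}$. By Lemma 1, $\mathrm{Ent}-F=\mathbb E\log(Y_1/Y_0)\ge0$. For $z>0$, Jensen's inequality under $\Pi$ gives $\mathbb E\log(Y_z/Y_1)\ge r\log z$.

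For a graphon, $\mathbb EL(h^{+j})=L(h)$. Hence $\mathbb E(Y_z\mid H)=e^{zk}Y_0$, and $\mathbb E\log(Y_z/Y_0)\le zk$. Together these give $\mathrm{Ent}-F\le zk+r\log(1/z)$. Choosing $z=r/k$ proves the first claim.

Given $|H|$, each fixed set $T$ of its nodes satisfies $\mathbb E\{L(H_T)/L(H)\}\le1$. Thus $e^{\phi_\gamma(H)}$ has conditional mean at most $(1+e^\gamma)^{|H|}$, and Jensen's inequality proves the second claim.

By convexity, for every $\gamma_0$,
$$F(k,\gamma)\le F(k,\gamma_0)+(\gamma-\gamma_0)\Psi\le ke^{\gamma_0}+(\gamma-\gamma_0)\Psi.$$
Choosing $\gamma_0=\log(\Psi/k)$ proves the third claim. □

*Proof of Lemma 6.* Let $k'=(1-\eta)k$, and put
$$X_1=\sum_{B'\subset V\setminus S}\exp\{s|B'|-\phi_{\gamma+s}(G_{(S\cap V)\cup B'})\}.$$
Let $X_2$ be the same sum without the term $B'=\emptyset$.

After renumbering, $(G_V,S\cap V)$ follows the model with mean core size $k'$ and the same $\gamma$. Let $\mathbb Q'$ be the law of its background alone, and let $\nu^U$ be $\nu_{\gamma+s}$ computed for the graph $G_U$. For $T\subset U$,
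$$\Lambda_\gamma(G_T)\exp\{s|U\setminus T|-\phi_{\gamma+s}(G_U)\}=\Lambda_\gamma(G_U)\,\nu^U(T).$$
Apply Lemma 1, first with $T$ as the core and then with $U$ as the core. This gives
$$\mathbb EX_1=e^{-k'}\mathbb E_{\mathbb Q'}\sum_U\Lambda_\gamma(G_U)\sum_{T\subset U}\nu^U(T)=1.$$
Omitting the terms $T=U$ gives $\mathbb EX_2=\varepsilon(k',\gamma+s)$.

Given $(G,S,S')$, the event $V\cap(S\setminus S')=\emptyset$ has probability $\eta^{|S\setminus S'|}$. It is conditionally independent of $(B,\Phi)$, which depend on $V$ only through $V\cap S'$. On this event $(S\cap V)\cup B=S'\cap V$, so
$$X_1\ge e^{s|B|-\Phi},\qquad X_2\ge e^{s|B|-\Phi}\,\mathbb I\{B\ne\emptyset\}.$$
Taking expectations proves both claims. □

*Proof of Lemma 7.* Let $\lambda_{ij}$ be the log-likelihood ratio of $\mathrm{Bern}(W(x_i,x_j))$ against $\mathrm{Bern}(q)$ at the pair $ij$. Let $\lambda(T)$ be its sum over the pairs in $T$. Given the positions, $L(G_T)e^{-\lambda(T)}$ has mean at most $1$. Given $|S|$, so does $f_0(G_T)/L(G_T)$. Summing over $T\subset S$ and using Jensen's inequality, we get
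$$\mathbb E\max_T\{\log L(G_T)-\lambda(T)\}\le k\log2,\qquad \mathbb E\max_T\log\frac{f_0(G_T)}{L(G_T)}\le k\log2.\tag{6.5}$$

Divide $[0,1]$ into $m$ equal intervals. Let $\bar w$ be the block average of $w$, and define $\bar\lambda$ from $q\bar w$. For every $u\in[0,1]$,
$$\frac{j!\,(N-j)!}{(N+1)!}\ge\frac{u^j(1-u)^{N-j}}{N+1}.$$
Hence $\log f_0(G_T)\ge\bar\lambda(T)-C_m|T|$, with $C_m$ depending only on $m$.

Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. We have $\mathrm{kl}(qx\|q)=q\kappa(x)+O(q^2)$ for bounded $x$, and $\int\mathrm{kl}(qw\|q\bar w)=\int\mathrm{kl}(qw\|q)-\int\mathrm{kl}(q\bar w\|q)$. The mean positive part of a log-likelihood ratio is at most the divergence plus the total variation distance. Therefore
$$\mathbb E\sum_{i<j}(\lambda_{ij}-\bar\lambda_{ij})_+\le\frac{kd}2\Big[\int\{\kappa(w)-\kappa(\bar w)+|w-\bar w|\}+o(1)\Big].$$
The integral tends to $0$ as $m\to\infty$, because $\bar w\to w$ in $L^1$. Thus
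$$\mathbb E\max_T\{\lambda(T)-\log f_0(G_T)\}=o(kd).$$
Combined with (6.5), this gives $\mathrm{reg}(f_0)=o(kd)$ and
$$M(\gamma)=\mathbb E\max_T\{\lambda(T)-\gamma|T|\}+o(kd).$$
Taking $T=\{i:x_i\in A\}$ shows that $\liminf M(\gamma)/(kd)\ge J_\theta(A)$ for every $A$.

For the reverse bound, fix $b\in(0,1)$ and write $w_{ij}=w(x_i,x_j)$. Given the positions,
$$\frac1b\log\mathbb Ee^{b\lambda_{ij}}=\frac qb\{w_{ij}^{1+b}-(1+b)w_{ij}+b\}+o(q)\le q\{\kappa(w_{ij})+Cb+o(1)\}.$$
The argument used for (6.5) then gives
$$\mathbb E\max_T\Big\{\lambda(T)-q\sum_{i<j\in T}\kappa(w_{ij})\Big\}\le\frac{k\log2}b+kd\{Cb+o(1)\}.$$
Replace $\kappa(w)$ by its block average $\bar\kappa$, at an expected cost of at most $kd\,\|\kappa(w)-\bar\kappa\|_1$. If $T$ has $ky_a$ nodes in interval $a$, then
$$q\sum_{i<j\in T}\bar\kappa(x_i,x_j)-\gamma|T|\le kd\Big\{\frac12\sum_{a,a'}y_ay_{a'}\bar\kappa_{aa'}-\frac\gamma d\sum_ay_a\Big\}.$$
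The number of core nodes in each interval, divided by $k$, tends to $1/m$ in $L^2$. The expression in braces is convex in each $y_a$, so its maximum over $[0,1/m]^m$ is attained at a vertex. At a vertex it tends to $J_\theta(A)\le J(\theta)$, where $A$ is a union of intervals. Letting $b\downarrow0$ and $m\to\infty$ completes the proof. □

## Bibliography

Abbe, E. and C. Sandon (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proceedings of FOCS*, 670–688.

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory 37*, 1034–1054.

Bok, J., S. Li, and S. H. Yu (2026). Detection of local geometry in random graphs: information-theoretic and computational limits. *arXiv*, 2603.24545.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

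Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*, 1261–1282.

Hajek, B., Y. Wu, and J. Xu (2017). Information limits for recovering a hidden community. *IEEE Transactions on Information Theory 63*, 4729–4745.

Huleihel, W. (2026). Recovery of planted subgraphs. *arXiv*, 2607.00897.

Kahn, J. and G. Kalai (2007). Thresholds and expectation thresholds. *Combinatorics, Probability and Computing 16*, 495–502.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, D., F. Pernice, A. Rajaraman, and I. Zadik (2025). The fundamental limits of recovering planted subgraphs. *arXiv*, 2503.15723.

Méasson, C., A. Montanari, and R. Urbanke (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory 54*, 5277–5307.

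Miao, R. and T. Li (2023). Informative core identification in complex networks. *Journal of the Royal Statistical Society, Series B 85*, 108–126.

Mossel, E., J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik (2023). Sharp thresholds in inference of planted subgraphs. *arXiv*, 2302.14830.

Mossel, E., J. Niles-Weed, N. Sun, and I. Zadik (2022). A second moment proof of the spread lemma. *arXiv*, 2209.11347.

Weinstein, A., R. Barber, and E. Candès (2017). A power and prediction analysis for knockoffs with Lasso statistics. *arXiv*, 1712.06465.

Yuan, Q., B. Liu, D. Li, and Y. Ma (2025). Community extraction of network data under stochastic block models. *Statistica Sinica 35*, 1789–1809, with supplementary material.

Yun, S.-Y. and A. Proutiere (2016). Optimal cluster recovery in the labeled stochastic block model. *Advances in Neural Information Processing Systems 29*.

Zhao, Y., E. Levina, and J. Zhu (2011). Community extraction for social networks. *Proceedings of the National Academy of Sciences 108*, 7321–7326.
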